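# A Single-exponential Algorithm for $k$-partition Relaxations of Constant Capacity Fixed-charge Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Collapsing each part of a $k$-partitioning of a constant capacity fixed-charge network into a node gives a relaxation with $k$ nodes and $n$ arcs. Two parts lead to the flow cover inequalities, and three parts to the inequalities of Atamtürk, Gómez and Küçükyavuz. We ask how many parts can be used before the convex hull of the relaxation becomes intractable. The known algorithm for three parts branches on spanning trees, of which there are $k^{k-2}$ in general. We show that this branching can be avoided: some optimal solution differs only on a forest from one of at most $8^k$ ordinary minimum cost flows. Consequently, a linear function can be optimized over the hull with $O(n\log n+k\,24^k)$ arithmetic operations, and with $O(n)$ operations for fixed $k$. Optimization and exact separation are therefore polynomial for $k=O(\log n)$. Under the Exponential Time Hypothesis (ETH), this range cannot be enlarged. With two capacity values whose ratio may grow polynomially in $n$, optimization becomes W[1]-hard in $k$, and ETH excludes time $f(k)\,n^{o(k)}$.

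**Keywords:** fixed-charge network flow, $k$-partition, concave cost flow, separation, parameterized complexity.

## 1 Introduction

In the *constant capacity fixed-charge network flow* problem, every arc $a$ of a digraph $(V,A)$ can be opened at cost $q_a$ and can then carry up to $c$ units of flow at unit cost $p_a$. Let $(\partial y)_v$ denote the inflow minus the outflow of $y$ at node $v$, and let $d$ be a demand vector whose entries sum to zero. The problem is

$$\min\{py+qx:\ \partial y=d,\ \ 0\le y\le cx,\ \ x\in\{0,1\}^A\}.$$

Cutting planes for this problem are commonly derived by aggregation. Split $V$ into $k\ge2$ parts and collapse each part into a node. This gives a network with node set $K=\{1,\dots,k\}$ and a set $N$ of $n$ arcs, many of which may be parallel. Writing $d$ again for the aggregated demands, we define the *$k$-partition polytope*

$$T_k=\operatorname{conv}\{(x,y)\in\{0,1\}^N\times\mathbb R^N:\ \partial y=d,\ \ 0\le y\le cx\}.$$

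Every inequality valid for $T_k$ is valid for the original problem, and refining the partition can only strengthen the relaxation.

The polytope $T_2$ is the setting of the constant capacity flow cover inequalities of Padberg, Van Roy and Wolsey [15]. Atamtürk, Gómez and Küçükyavuz [3] introduce $T_3$ and give a class of facets for its inequality version. They also solve

$$\min\{py+qx:(x,y)\in T_k\}\tag{1}$$

in $O(n)$ time for $k=2$ and in $O(n\log n)$ time for $k=3$. They mention more parts and varying capacities as possible extensions.

We ask how fine the partition can be if optimization and separation over $T_k$ are to remain polynomial. The algorithm in [3] has one case for each pair of nodes that might exchange a multiple of $c$. These cases correspond to the three spanning trees of a triangle. With $k$ parts there would be $k^{k-2}$ cases, a number that is polynomial in $n$ only for $k=O(\log n/\log\log n)$.

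Tree enumeration has been avoided in related problems without capacities. The send-and-split method of Erickson, Monma and Veinott [9], which extends the Steiner tree recursion of Dreyfus and Wagner [7], solves uncapacitated concave cost flow problems in time $3^k$ times a polynomial. It handles capacities by adding a demand node for each capacitated arc, which puts $n$ in the exponent. Berger et al. [4] obtain a single-exponential algorithm for the many-visits traveling salesman problem by grouping spanning trees by degree sequence. Their argument chooses the tree and the remaining flow independently. This is not possible here, since a partially loaded arc is no longer available to carry a full load. For a capacitated generalization of that problem, Mannens et al. [13] obtain time $k^{O(k)}$ times a polynomial, where $k$ is the vertex cover number. Concave cost flows with few capacity values have also been studied on special graphs, such as grids [1].

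We solve (1) in $O(n\log n+k\,24^k)$ time, and in $O(n)$ time for fixed $k$. Thus the bound of [3] for three parts holds for up to $\log_{24}n$ parts, and for three parts it improves to linear. As far as we know, no bound of the form $2^{O(k)}n^{O(1)}$ was available, even without parallel arcs. The main step is to show that the saturated arcs of an optimal solution can be read from a short list of flows that is computed without knowing the tree. We also show that the dependence on $k$ is optimal up to the base under ETH, and that two capacity values with a large ratio already force $k$ into the exponent of $n$.

Section 2 recalls the structure of extreme flows. Section 3 proves the structural theorem, and Section 4 turns it into algorithms. Section 5 contains the lower bounds and the case of two capacities, and Section 6 concludes. We write $v(S)=\sum_{i\in S}v_i$ and $t^+=\max\{t,0\}$. Running times count arithmetic operations, comparisons and rounding to integers.

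## 2 Extreme flows

After rescaling the flows, we may assume that $c=1$. Minimizing over $x$ turns (1) into

$$\min\Big\{\phi(y):=\sum_{a\in N}\phi_a(y_a):\ \partial y=d,\ \ 0\le y\le 1\Big\},\tag{2}$$

where $\phi_a(0)=\min\{q_a,0\}$ and $\phi_a(t)=q_a+p_at$ for $0<t\le1$. Each $\phi_a$ is concave on $[0,1]$. No signs are assumed for $p$ and $q$.

An arc is *partial* in $y$ if its flow is strictly between its bounds. A set of arcs is a *forest* if it contains no cycle when directions are ignored. In particular, a forest has at most one arc between any two nodes.

**Proposition 1.** *If (2) is feasible, then it has an optimal solution whose partial arcs form a forest.*

*Proof.* This is classical. A concave function attains its minimum over a polytope at a vertex. A cycle of partial arcs would allow the flow to be perturbed in both directions, so a vertex has no such cycle. □

Let $\xi_a=\phi_a(1)-\phi_a(0)$ be the cost of a full load on arc $a$. On the arcs that are not partial, the objective is linear with coefficients $\xi$, up to a constant. Once the forest $F$ and its flows are fixed, what remains is a minimum cost flow problem on $N\setminus F$. The difficulty is that this network changes with $F$.

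## 3 $k$-partition analysis

The results of this section hold for arbitrary concave functions $\phi_a$.

### 3.1 Preliminaries

We break ties in the same way in all minimum cost flow problems. Fix $\eta\in\mathbb R^N$ such that distinct binary vectors $z$ have distinct values $\eta z$. Let $\hat\xi=\xi+\epsilon\eta$, where $\epsilon>0$ is so small that $\hat\xi$ orders the binary vectors lexicographically by $(\xi z,\eta z)$.

**Definition 1** (Base flow). Let $b\in\mathbb Z^K$. If some $z\in\{0,1\}^N$ satisfies $\partial z=b$, then the *base flow* $z^b$ is the unique such vector that minimizes $\hat\xi z$.

**Definition 2** (Nearby demands). The set of *nearby demands* is

$$\mathcal D=\Big\{b\in\mathbb Z^K:\ \sum_{v\in K}\big\lfloor |b_v-d_v|\big\rfloor\le k-2\Big\}.$$

**Proposition 2.** *We have $|\mathcal D|\le 2^k\binom{2k-2}{k}\le 8^k$, and $\|b-d\|_1<2k$ for all $b\in\mathcal D$.*

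*Proof.* There are $\binom{2k-2}{k}$ vectors $m\in\mathbb Z_+^K$ with $m(K)\le k-2$. For each value of $m_v$, at most two integers $b_v$ satisfy $m_v\le|b_v-d_v|<m_v+1$. This proves the first claim. Adding the strict inequalities over $v$ proves the second. □

### 3.2 Structure of optimal solutions

**Definition 3** (Forest adjustment). A feasible solution $y$ of (2) is a *forest adjustment* of a binary vector $z$ if the arcs with $y_a\ne z_a$ form a forest and are all partial in $y$.

One might expect that it suffices to adjust base flows whose demands are obtained by rounding each $d_v$ up or down. The following example shows otherwise.

**Example 1.** Let nodes $1,\dots,k-1$ have demand $1/2$, and let $d_k=-(k-1)/2$. For each $i<k$ there is an arc $(k,i)$ with $(p,q)=(-4,0)$ and an arc $(i,k)$ with $(p,q)=(0,3)$. The unique optimal flow is $(1/2,0)$ on each such pair of arcs. It costs $-2$ per pair, while any flow that uses $(i,k)$ costs at least $-1$.

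A base flow takes the values $(1,0)$, $(1,1)$ and $(0,1)$ on the pair when $b_i=1$, $0$ and $-1$, respectively. The optimal flow is therefore a forest adjustment of $z^b$ only if $b_i=1$ for all $i<k$. In that case $|b_k-d_k|=(k-1)/2$.

The larger set $\mathcal D$ always suffices.

**Theorem 1.** *If (2) is feasible, then some optimal solution is a forest adjustment of a base flow $z^b$ with $b\in\mathcal D$.*

The proof rests on the next proposition. It says that a flow that is optimal after some arcs are deleted can be completed, on the deleted arcs alone, to a flow that is optimal in the whole network for another demand vector. The last step of its proof is Everett's observation [10] that a minimizer of a Lagrangian is optimal for its own right-hand side.

**Proposition 3.** *Let $F\subseteq N$, and let $g\in\{0,1\}^N$ vanish on $F$. Suppose that $g$ minimizes $\hat\xi$ among the binary vectors $g'$ that vanish on $F$ and satisfy $\partial g'=\partial g$. Then some base flow agrees with $g$ on $N\setminus F$.*

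*Proof.* By total unimodularity, $g$ is also optimal for the linear relaxation of this problem. Hence there are potentials $\pi\in\mathbb R^K$ whose reduced costs
$$\bar\xi_a=\hat\xi_a+\pi_u-\pi_v,\qquad a=(u,v),$$
satisfy complementary slackness on $N\setminus F$. That is, $g_a=1$ if $\bar\xi_a<0$, and $g_a=0$ if $\bar\xi_a>0$.

Use the same formula for $\bar\xi_a$ on $F$. Let $z$ agree with $g$ outside $F$, and for $a\in F$ let $z_a=1$ if $\bar\xi_a<0$ and $z_a=0$ otherwise. Then $z$ minimizes $\bar\xi z$ over all of $\{0,1\}^N$.

Put $b=\partial z$. Every binary $z'$ with $\partial z'=b$ satisfies $\hat\xi z'=\bar\xi z'+\pi b$. Thus $z$ minimizes $\hat\xi$ among these vectors, and $z=z^b$ by uniqueness. □

*Proof of Theorem 1.* Let $y$ be an optimal solution whose partial arcs form a forest $F$. Let $g$ agree with $y$ outside $F$ and vanish on $F$. Replace $g$ by the minimizer of $\hat\xi$ among the binary vectors that vanish on $F$ and have the same net inflows, and change $y$ accordingly. This keeps $y$ feasible and does not increase $\xi g$, so $y$ remains optimal.

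By Proposition 3, some base flow $z^b$ agrees with $y$ outside $F$. Hence $y$ is a forest adjustment of $z^b$.

It remains to show that $b\in\mathcal D$. We have $d-b=\partial(y-z^b)$, where $y-z^b$ vanishes outside $F$ and has entries of absolute value less than one. So $b_v=d_v$ if no arc of $F$ meets $v$, and $\lfloor|b_v-d_v|\rfloor\le\deg_F(v)-1$ otherwise. If $F$ is empty, we are done. If $F$ meets $k'\ge2$ nodes, then $|F|\le k'-1$ and

$$\sum_{v\in K}\big\lfloor|b_v-d_v|\big\rfloor\le 2|F|-k'\le k'-2\le k-2.\qquad\square$$

## 4 Optimization and separation

Theorem 1 splits the problem in two. Section 4.1 finds the best forest for a given base flow, and Section 4.2 generates the base flows. Section 4.3 combines the two steps.

### 4.1 Choosing a forest

Fix a base flow $z=z^b$ and let $\beta=d-b$. For distinct nodes $u$ and $v$, let the list $R_{uv}(z)$ consist of the arcs from $u$ to $v$ with $z_a=0$ and the arcs from $v$ to $u$ with $z_a=1$. Each arc belongs to exactly one list. Pushing $t\in(0,1)$ units from $u$ to $v$ along $a\in R_{uv}(z)$ changes the cost by

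$$\psi_a(t)=\begin{cases}\phi_a(t)-\phi_a(0)&\text{if } z_a=0,\\ \phi_a(1-t)-\phi_a(1)&\text{if } z_a=1.\end{cases}$$

With the convention $\min\emptyset=\infty$, define

$$\Gamma_{uv}(t)=\begin{cases}0&\text{if } t=0,\\ \min\{\psi_a(t):a\in R_{uv}(z)\}&\text{if } 0<t<1,\\ \min\{\psi_a(-t):a\in R_{vu}(z)\}&\text{if } -1<t<0,\\ \infty&\text{otherwise.}\end{cases}$$

The following recursion is of send-and-split type [7, 9]. It uses each node only once, so no arc is adjusted twice. Let $H(v,\emptyset)=0$, and for nonempty $S\subseteq K\setminus\{v\}$ let

$$\begin{aligned}J(v,S)&=\min_{w\in S}\big\{\Gamma_{vw}(\beta(S))+H(w,S\setminus\{w\})\big\},\\ H(v,S)&=\min_{\emptyset\ne S'\subseteq S}\big\{J(v,S')+H(v,S\setminus S')\big\}.\end{aligned}\tag{3}$$

**Proposition 4.** *The least cost of a forest adjustment of $z$ is $\phi(z)+H(1,K\setminus\{1\})$. Recursion (3) takes $O(k3^k)$ operations and $O(k^22^k)$ evaluations of $\Gamma$.*

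*Proof.* Consider rooted trees in the complete graph on $K$. For a node $w$ with parent $u$, let $S_w$ consist of $w$ and its descendants, and give the edge $uw$ the weight $\Gamma_{uw}(\beta(S_w))$. By induction on $|S|$, the value $H(v,S)$ is the least weight of a tree on $S\cup\{v\}$ rooted at $v$, and $J(v,S)$ is the least weight of such a tree in which $v$ has one child.

Take a spanning tree of finite weight rooted at node 1. On each edge $uw$ with $\beta(S_w)\neq0$, push the signed amount $\beta(S_w)$ from $u$ to $w$ along an arc that attains $\Gamma_{uw}$. Different edges use different arcs, so the bounds are respected. Since $\beta(K)=0$, the net inflow changes by $\beta_v$ at every node $v$. The result is a forest adjustment whose cost is $\phi(z)$ plus the weight of the tree.

Conversely, let $y$ be a forest adjustment, and extend its forest to a spanning tree of the complete graph. The edge $uw$ is the only tree edge with exactly one end in $S_w$. Therefore $y-z$ sends exactly $\beta(S_w)$ from $u$ to $w$, and the tree has weight at most $\phi(y)-\phi(z)$.

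Finally, (3) involves $O(k3^k)$ triples $(v,S,S')$ and $O(k^22^k)$ triples $(v,S,w)$. □

### 4.2 Computing the base flows

Only one base flow has to be computed on the whole network. If (2) is feasible, then the totally unimodular system
$$\lfloor d\rfloor\le\partial z\le\lceil d\rceil,\qquad 0\le z\le 1$$
has an integer solution. After merging parallel arcs, one is found by a maximum flow computation in $O(n+k^3)$ time. Its net inflow vector $b^0$ belongs to $\mathcal D$. Let $z^0$ be any solution of

$$\min\{\xi z:\ \partial z=b^0,\ z\in\{0,1\}^N\}.\tag{4}$$

Number the arcs $1,\dots,n$, and choose the tie-breaking vector $\eta_a=(1-2z^0_a)2^a$. Then $\eta z-\eta z^0$ is the sum of $2^a$ over the arcs on which $z$ and $z^0$ differ. So $\eta$ has the property required in Section 3.1, and $z^0$ is the base flow for $b^0$.

Flipping arc $a$ in $z^0$ changes $\hat\xi z^0$ by $\gamma_a=(1-2z^0_a)\hat\xi_a$. In each list $R_{uv}(z^0)$, call the $2k$ arcs with the smallest $\gamma_a$ *near*, or all arcs if the list is shorter. Call the other arcs *far*. The near arcs can be found in $O(n)$ time by selection, and there are fewer than $2k^3$ of them.

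**Proposition 5.** *Every base flow $z^b$ with $b\in\mathcal D$ agrees with $z^0$ on the far arcs.*

*Proof.* Let $\Delta$ be the set of arcs on which the two flows differ, and direct each arc of $\Delta\cap R_{uv}(z^0)$ from $u$ to $v$. The net inflow vector of $\Delta$ is $b-b^0$.

Suppose that $\Delta$ contains a directed cycle $C$. Flipping $C$ preserves the net inflows of both $z^0$ and $z^b$, and changes their costs by $\gamma(C)$ and $-\gamma(C)$, respectively. Both changes must be positive, since base flows are unique minimizers. This is impossible.

Hence $\Delta$ decomposes into $\frac12\|b-b^0\|_1$ simple directed paths. By Proposition 2 there are fewer than $2k$ paths, and each uses at most one arc of any list. If $\Delta$ contained a far arc, it would miss a near arc of the same list. Exchanging the two would preserve $\partial z^b$ and decrease $\hat\xi z^b$, a contradiction. □

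We can therefore compute $z^b$, or find that it does not exist, by fewer than $2k$ shortest path augmentations from $z^0$ on the near arcs [2, Section 9.7]. Costs are compared as lexicographic pairs, so $\epsilon$ is never computed. Replacing the exponent $a$ in $2^a$ by its rank among the near arcs does not change the order of the flows. Thus each $b\in\mathcal D$ takes $k^{O(1)}$ time, independently of $n$.

### 4.3 The algorithm

**Algorithm 1** (Optimization over $T_k$).

1. Compute $b^0$, $z^0$ and the near arcs. If $b^0$ does not exist, report infeasibility.
2. For each $b\in\mathcal D$ whose base flow exists, compute $z^b$ on the near arcs and solve (3).
3. Choose $b$ minimizing $\phi(z^b)+H(1,K\setminus\{1\})$, and return the corresponding forest adjustment. If the minimum is infinite, report infeasibility.

**Theorem 2.** *Problem (1) can be solved by one minimum cost flow computation (4) and $O(kn+k\,24^k)$ further operations. The total is $O(n\log n+k\,24^k)$, and it is $O(n)$ for every fixed $k$.*

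*Proof.* Algorithm 1 is correct by Theorem 1 and Proposition 4.

*Evaluation of $\Gamma$.* By Proposition 5, a far arc lies in the same list and has the same function $\psi_a$ for all $b\in\mathcal D$. On $(0,1)$ this function is affine, namely $q_a^++p_at$ or $-p_at$. It is evaluated only at points $|\beta(S)|\in(0,1)$. Since $b$ is integral and $d(K)=0$, such a point is the fractional part of $d(S)$ or of $d(K\setminus S)$. So there are at most $2^k$ points, and they do not depend on $b$.

Sort these points once, and divide the far arcs of each list into batches of size $2^k$, with at most one smaller batch. The lower envelope of a batch can be computed and evaluated at all the points in $O(k2^k)$ time. We thus tabulate the best far arc for every list and every point in $O(kn+k^32^k)$ time. Each evaluation of $\Gamma$ then needs one table entry and a scan of $O(k)$ near arcs.

*The main loop.* The value $\phi(z^b)$ is obtained from $\phi(z^0)$ by updating the near arcs. Each $b$ therefore takes $O(k3^k+k^32^k)+k^{O(1)}=O(k3^k)$ time. Proposition 2 now gives the first claim.

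*Problem (4).* Sort each set of parallel arcs by $\xi$ and store the prefix sums. Then (4) becomes an integer flow problem on at most $k^2$ arcs, with capacities at most $n$ and convex costs that can be evaluated in constant time. Capacity scaling solves such a problem in $k^{O(1)}\log n$ operations [14], [2, Section 14.5]. Both $k^{O(1)}\log n$ and $kn$ are $O(n\log n+k\,24^k)$, which proves the second claim.

For fixed $k$ we avoid sorting. The linear relaxation of (4) is a multiple choice linear program with two choices per arc and $k$ linking equations. Zemel [16] solves the dual of such a program in linear time when the number of linking constraints is fixed. Optimal potentials fix all arcs with nonzero reduced cost. A maximum flow on the other arcs, with parallel arcs merged, completes a binary optimal solution in $O(n)$ time. □

*Remark 1.* The fixed-charge form of $\phi_a$ is used only to tabulate the far arcs. For arbitrary concave costs given by value oracles, $\Gamma$ can be evaluated by scanning a list. Hence every concave cost flow problem with $k$ nodes and a common arc capacity can be solved with $24^k(n+k)^{O(1)}$ operations and oracle calls.

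**Corollary 1.** *For rational data, one can decide whether a given rational point lies in $T_k$, and find a violated valid inequality if it does not, in time $24^k$ times a polynomial in the input length.*

*Proof.* The numbers in Algorithm 1 have polynomial encoding length. So do the vertices of $T_k$, whose coordinates after scaling are $0$, $1$ or fractional parts of sums $d(S)$. For rational polytopes with such a bound on the vertices, strong separation and strong optimization are equivalent in oracle-polynomial time [11, Theorem 6.4.9]. □

## 5 Lower bounds

### 5.1 More parts

ETH asserts that there is $\delta>0$ such that 3-SAT with $m$ variables cannot be solved in time $O(2^{\delta m})$. It implies that, for some $\delta'>0$, vertex cover in graphs with $\nu$ vertices and $\mu$ edges cannot be solved in time $O(2^{\delta'(\nu+\mu)})$; see [12] and [6, Chapter 14]. The standard reduction to directed Steiner tree then gives the following.

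**Proposition 6.** *Assume ETH. Then (1) cannot be solved in time $2^{o(k)}$ times a polynomial in the input length. Moreover, if $\kappa(n)/\log n\to\infty$, then neither optimization nor separation is polynomial for the polytopes $T_k$ with $k\le\kappa(n)$.*

*Proof.* Given a graph, create a root with supply $\mu$, a node with demand $0$ for each vertex, and a node with demand $1$ for each edge. Join the root to each vertex node by an arc with fixed cost $1$. Join each vertex node to the nodes of its incident edges by free arcs. Let $p=0$ and $c=\mu$. The optimal value is the size of a minimum vertex cover, and $k=1+\nu+\mu$. This proves the first claim.

For the second, fix $\alpha>0$ and add copies of a free arc until $n=\lceil2^{\alpha k}\rceil$. For large $k$ we have $k\le\kappa(n)$. A polynomial optimization algorithm would solve this instance in time $2^{O(\alpha k)}$, which contradicts ETH for small $\alpha$. The claim for separation follows from the equivalence used in Corollary 1. □

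### 5.2 Two capacities

Now suppose that the constraints are $y_a\le c_ax_a$, with $c_a\in\{c_1,c_2\}$.

**Proposition 7.** *With two capacity values, problem (1) can be solved in $n^{O(k)}$ time. If $c_2/c_1$ is an integer $U$, it can also be solved in $(kU)^{O(k)}n^{O(1)}$ time.*

*Proof.* Define $\phi_a$ on $[0,c_a]$ as before, let $\xi_a=\phi_a(c_a)-\phi_a(0)$, and define base flows separately within each capacity class. Take an optimal vertex $y$, with forest of partial arcs $F$. Apply the replacement and completion steps in the proof of Theorem 1 to each class. This shows that some optimal solution is a forest adjustment of $c_1z^{b^1}+c_2z^{b^2}$, where $b^1,b^2\in\{-n,\dots,n\}^K$. Moreover, each coordinate of $b^i$ is within $k$ of the corresponding coordinate of $\partial y^i/c_i$, where $y^i$ is the restriction of $y$ to class $i$. For each pair $(b^1,b^2)$, recursion (3) applies, with pushes along $a$ limited to amounts less than $c_a$. This proves the first claim.

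For the second, scale so that $(c_1,c_2)=(1,U)$. Let $\bar y$ be a vertex minimizing the linear cost $\sum_a\xi_ay_a/c_a$, and let $\bar F$ be its set of partial arcs. Choose the optimal vertex $y$ to minimize $\|y-\bar y\|_1$. It suffices to prove that $\|y-\bar y\|_1\le4k^3U$, since then only $(kU)^{O(k)}$ pairs $(b^1,b^2)$ need to be tried.

Orient the arcs along the circulation $\bar y-y$, and decompose it into simple directed cycles with positive weights. The cycles meeting $F\cup\bar F$ have total weight at most $2kU$. The other cycles form a circulation on arcs where $y$ and $\bar y$ are at opposite bounds. Merge those of its arcs that have the same tail, head and capacity, and decompose it again into at most $2k^2$ simple cycles.

Suppose that one of these cycles has weight at least $U$. From each of its merged arcs, select $U$ arcs of capacity 1 or one arc of capacity $U$. The restriction $w$ of $\bar y-y$ to the selected arcs is a circulation. Since $\bar y-w$ is feasible, $w$ has nonpositive linear cost. Only whole arcs are flipped, so $y+w$ is an optimal vertex closer to $\bar y$, a contradiction. Thus $\|y-\bar y\|_1\le k(2kU+2k^2U)\le4k^3U$. □

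Under ETH, the exponents of $n$ and $U$ in these two bounds have the right order.

**Theorem 3.** *With capacities $1$ and $U$, where $U$ is part of the input, problem (1) is W[1]-hard with parameter $k$. Under ETH it cannot be solved in time $f(k)\,n^{o(k)}$ for any computable function $f$. Both statements hold even if the arcs of capacity $1$ have no fixed cost and all data, including $U$, are integers bounded in absolute value by a polynomial in $n$.*

*Proof.* We reduce from the problem of finding a clique of size $r$ in a graph $G$ on $\{1,\dots,\nu\}$, where $2\le r\le\nu$. This problem is W[1]-hard, and under ETH it has no $f(r)\,\nu^{o(r)}$ algorithm [5, 6]. In the reduction, each node buys flow at a price that encodes a vertex of $G$, and the unit arcs test the price differences.

*Prices.* Let $s_i=i+2\nu i^2$ for $i=1,\dots,\nu$. This is a Sidon set of the type used by Erdős and Turán [8]. Indeed, $s_i-s_j$ determines $i-j$ by reduction modulo $2\nu$, and if $i\ne j$ it then determines $i+j$. For an integer $t$, let $\theta(t)=0$ if $t=s_i-s_j$ for some adjacent vertices $i$ and $j$, and let $\theta(t)=1$ otherwise. Then $\theta(s_i-s_j)=0$ exactly when $i$ and $j$ are adjacent.

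The network has nodes $0,1,\dots,r$ and one supply node, so $k=r+2$. Nodes $u=1,\dots,r$ have the price list $\Pi_u=\{s_1,\dots,s_\nu\}$. Node 0 has the list $\Pi_0=\{-rs_\nu,\dots,-1,0\}$. Any two prices differ by at most $W=(r+1)s_\nu$.

*Unit arcs.* For $0\le u<v\le r$, let $h_{uv}(t)=t^2$ if $u=0$, and let $h_{uv}(t)=t^2-\theta(t)$ otherwise. For each integer $j$ with $|j|<W$, create

$$m_{uv}(j)=h_{uv}(j+1)-2h_{uv}(j)+h_{uv}(j-1)\in\{0,\dots,4\}$$

arcs from $u$ to $v$ with capacity 1, variable cost $j$ and no fixed cost. Comparing second differences gives an affine function $\ell_{uv}$ with integer coefficients such that

$$\sum_{|j|<W}m_{uv}(j)\,(t-j)^+=h_{uv}(t)-\ell_{uv}(t)\qquad\text{for all integers }|t|\le W.\tag{5}$$

*Large arcs.* Let $L$ be one more than the number of unit arcs, and let $U=2L$. Give each of the nodes $0,\dots,r$ demand $L$, and give the supply node the total supply $(r+1)L$. Since the functions $\ell_{uv}$ are affine, there are quadratic polynomials $\rho_u$ with integer coefficients such that, for all $\pi\in\mathbb R^{r+1}$,

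$$\sum_{u=0}^r\rho_u(\pi_u)=(r+1)\sum_{u=0}^r\pi_u^2-\sum_{u<v}\ell_{uv}(\pi_v-\pi_u).\tag{6}$$

For each $u$ and each $\sigma\in\Pi_u$, create an arc from the supply node to $u$ with capacity $U$, variable cost $\sigma$ and fixed cost $Q+\rho_u(\sigma)-\sigma L$. Here $Q$ is the least positive integer that makes all these fixed costs positive. The network has $\nu\le n=O(r^3\nu^3)$ arcs, and all numbers are bounded by a polynomial in $\nu$.

*The optimal value.* For any flow on the unit arcs, the amount that node $u$ must receive from the supply node equals $L$ plus its net outflow on the unit arcs. This amount lies strictly between $0$ and $U$. Hence every flow on the unit arcs is feasible with any choice of one large arc per node. An optimal solution opens exactly one large arc per node, since otherwise the flow could be moved to the open arc of least variable cost and the others closed.

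Let $\pi_u\in\Pi_u$ be the price of the arc opened at $u$. Substituting the flows on the large arcs, the total cost is

$$(r+1)Q+\sum_{u=0}^r\rho_u(\pi_u)+\sum_{\text{unit arcs }a=(u,v)}(p_a+\pi_u-\pi_v)\,y_a .$$

The minimum of the term for arc $a$ over $0\le y_a\le1$ is $-(\pi_v-\pi_u-p_a)^+$. By (5) and (6), the least cost for these prices is

$$(r+1)Q+(r+1)\sum_{u=0}^r\pi_u^2-\sum_{u<v}h_{uv}(\pi_v-\pi_u).$$

Using the identity $\sum_{u<v}(\pi_v-\pi_u)^2=(r+1)\sum_u\pi_u^2-(\sum_u\pi_u)^2$, this becomes

$$(r+1)Q+\Big(\sum_{u=0}^r\pi_u\Big)^2+\sum_{1\le u<v\le r}\theta(\pi_v-\pi_u).$$

The square can always be made zero by the choice of $\pi_0$. The last sum is zero exactly when $\pi_1,\dots,\pi_r$ encode pairwise adjacent vertices. So the optimal value is $(r+1)Q$ if $G$ has a clique of size $r$, and it is larger otherwise. Since $k=r+2$ and $n=\nu^{O(1)}$, both claims follow. □

## 6 Conclusion

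For constant capacity networks, optimization and separation over the $k$-partition polytope are polynomial for logarithmically many parts, and under ETH for no more. The reason is that the full loads of an optimal solution can be recovered from a minimum cost flow with a nearby demand vector. Under ETH, no such algorithm exists for two capacities whose ratio may be large.

These results are asymptotic. The quantity $24^k$ falls below $k^{k-2}$ only for $k>30$, and Corollary 1 relies on the ellipsoid method, so a smaller base and a combinatorial separation algorithm would both be useful.

Two further questions remain open. First, the base flows depend on the objective, so Theorem 1 does not give an extended formulation of $T_k$ of size $2^{O(k)}n^{O(1)}$, and we do not know whether one exists. Second, we do not know whether single-exponential time is possible for the capacities $c$ and $2c$.

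## References

[1] S. Ahmed, Q. He, S. Li, and G.L. Nemhauser, On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, SIAM J Optim 26 (2016), 2059–2079.

[2] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, Network flows: Theory, algorithms, and applications, Prentice Hall, 1993.

[3] A. Atamtürk, A. Gómez, and S. Küçükyavuz, Three-partition flow cover inequalities for constant capacity fixed-charge network flow problems, Networks 67 (2016), 299–315.

[4] A. Berger, L. Kozma, M. Mnich, and R. Vincze, A time- and space-optimal algorithm for the many-visits TSP, Proc SODA 2019; arXiv:1804.06361.

[5] J. Chen, X. Huang, I.A. Kanj, and G. Xia, Strong computational lower bounds via parameterized complexity, J Comput Syst Sci 72 (2006), 1346–1367.

[6] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, Parameterized algorithms, Springer, 2015.

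[7] S.E. Dreyfus and R.A. Wagner, The Steiner problem in graphs, Networks 1 (1971), 195–207.

[8] P. Erdős and P. Turán, On a problem of Sidon in additive number theory, and on some related problems, J London Math Soc 16 (1941), 212–215.

[9] R.E. Erickson, C.L. Monma, and A.F. Veinott, Jr., Send-and-split method for minimum-concave-cost network flows, Math Oper Res 12 (1987), 634–664.

[10] H. Everett III, Generalized Lagrange multiplier method for solving problems of optimum allocation of resources, Oper Res 11 (1963), 399–417.

[11] M. Grötschel, L. Lovász, and A. Schrijver, Geometric algorithms and combinatorial optimization, Springer, 1988.

[12] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, J Comput Syst Sci 63 (2001), 512–530.

[13] I. Mannens, J. Nederlof, C. Swennenhuis, and K. Szilágyi, On the parameterized complexity of the connected flow and many visits TSP problem, Proc WG 2021; arXiv:2106.11689.

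[14] M. Minoux, Solving integer minimum cost flows with separable convex cost objective polynomially, Math Program Study 26 (1986), 237–239.

[15] M.W. Padberg, T.J. Van Roy, and L.A. Wolsey, Valid linear inequalities for fixed charge problems, Oper Res 33 (1985), 842–861.

[16] E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, Inform Process Lett 18 (1984), 123–128.
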